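# Learning Large-Scale Ferromagnetic Ising Models via Unpenalized Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the maximum likelihood estimator of a ferromagnetic Ising model on $p$ spins under the sign constraint alone, with no penalty, no norm bound and no knowledge of the graph. We show that its high-dimensional behavior changes at the uniqueness threshold. On forests, graphs of large girth and random regular graphs below that threshold, and on lattices at every subcritical coupling, it estimates all couplings at the minimax rate $\sqrt{\log p/n}$ once the sample size $n$ is polylogarithmic in $p$. On arbitrary graphs of maximum degree $d$, the same holds up to a $1-o_d(1)$ fraction of the threshold. At every coupling above the threshold, the error on a tree stays bounded away from zero until $n$ is polynomial in $p$.

## 1 Introduction

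The Ising model is the basic graphical model for binary data. It is multivariate totally positive of order two (MTP₂) exactly when it is ferromagnetic, i.e., when all couplings are non-negative. Lauritzen, Uhler and Zwiernik [1] proposed to fit it by maximizing the likelihood under this constraint. Their estimator has no tuning parameter and exists with far fewer samples than variables.

Whether it is accurate in that regime is a separate question. For Gaussian models, Slawski and Hein [2] conjectured that the sign constraint alone gives entrywise rates comparable to those of $\ell_1$ regularization. For the Ising model, to the best of our knowledge, neither a high-dimensional entrywise bound nor a counterexample was known. This paper provides both, and makes three contributions.

- We prove that the estimator attains the entrywise rate $\sqrt{\log p/n}$ on two classes of models with bounded degree and susceptibility. Thresholding it then recovers the graph.
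- We prove that it needs polynomially many samples on trees of degree $d$ and coupling $\beta$ whenever $(d-1)\tanh\beta>1$.
- We show that the two results meet, exactly on forests and graphs of large girth, and asymptotically in $d$ on arbitrary graphs.

### 1.1 Notation and Organization

Matrix inequalities, $|A|$, and the positive and negative parts $A^\pm$ are entrywise. We write $\|A\|_\infty$ for the largest absolute entry and $A_i$ for the $i$-th column. Symmetric matrices with zero diagonal are identified with vectors indexed by pairs $e=ij$, and $\langle A,B\rangle=\sum_{i<j}A_{ij}B_{ij}$. For a vertex set $A$, let $x_A=\prod_{a\in A}x_a$. Positive constants $c,C$ may change between lines and never depend on $n$ or $p\ge2$.

Section 2 states the problem and reviews related works. Section 3 gives the results and Section 4 concludes. The proofs are in the appendix.

## 2 Problem Formulation and Related Works

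### 2.1 Problem Formulation

A *ferromagnet* with couplings $J\ge0$ is the distribution
$$P_J(x)=\exp\big(\langle J,xx^\top\rangle\big)/Z(J),\qquad x\in\{-1,1\}^p .$$
Its graph $G$ is the support of $J$, and its correlation matrix is $\Gamma=\Gamma(J)=\mathbb E\,xx^\top$. The rows of $X\in\{-1,1\}^{n\times p}$ are independent samples from $P_J$, and $S=X^\top X/n$. The estimator is
$$\widehat J=\arg\min_{J'\ge0}\ \log Z(J')-\langle J',S\rangle. \tag{1}$$

The objective is strictly convex and at least $\sum_e J'_e(1-S_e)$. Hence, on the set where all $S_e<1$, the minimizer exists, is unique and is continuous in $S$. With $\widehat\Gamma=\Gamma(\widehat J)$, the KKT conditions are
$$\widehat\Gamma_e\ge S_e\ \text{ for all } e,\qquad \widehat\Gamma_e=S_e\ \text{ if }\widehat J_e>0. \tag{2}$$

**Assumption 2.1.** The graph $G$ has maximum degree at most $d$, where $d\ge2$. All couplings are at most $\beta$, and the *susceptibility* $\max_i\sum_j\Gamma_{ij}$ is at most $\chi$.

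### 2.2 Related Works

Existence, optimality conditions and an algorithm for (1) are due to [1]. For the Gaussian analogue, [2, 3] established existence from two samples and [4] proved consistency in an averaged loss. The lack of a guarantee for thresholding it was pointed out in [5]. Products of correlations along paths were used in [3] to exclude edges. In [6], the Gaussian problem is split along bridges, with path products and positivity taking care of pairs in different blocks. Appendix C.1 treats such pairs similarly. The Gaussian arguments rely on the parameter being the inverse of the covariance matrix, which fails for Ising models.

Ising models can be learned from $O(\log p)$ samples by nodewise methods that use a penalty, a norm bound or a greedy search [7–10], and by likelihood search over all bounded-degree graphs [11]. The $\ell_1$-penalized likelihood was studied in [12]. These results do not apply to (1). Bento and Montanari [13] showed that several simple algorithms fail once the couplings exceed a constant times $1/d$, and related the failure to long-range correlations.

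## 3 Proposed Analysis

### 3.1 Blocks and Stability

A *block* of a graph is a bridge or a maximal 2-connected subgraph. Our first condition restricts growth only inside small 2-connected subgraphs, so the graph itself may grow exponentially.

**Definition 3.1.** Let $D\ge1$. A graph is *$(R,D)$-tame* if, in each of its 2-connected subgraphs with at most $R$ vertices, every ball of radius $s$ has at most $(s+1)^D$ vertices.

Our second condition concerns the linearization of (2). Let $F_{e,f}=\operatorname{Cov}_J(x_e,x_f)$ be the Fisher information, indexed by all pairs.

**Definition 3.2.** The model $J$ is *$K$-stable* if $\|W\|_\infty\le K\gamma$ whenever $\gamma\ge0$, $W$ is non-negative on the non-edges of $G$, and
$$(FW)_e\ge-\gamma\ \text{ for all }e,\qquad (FW)_e\le\gamma\ \text{ if }W_e>0. \tag{3}$$

### 3.2 Main Results

**Theorem 3.3.** *Let $J$ satisfy Assumption 2.1 and one of the following:*

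*(a) $G$ is $(R,D)$-tame, where $R$ is a sufficiently large constant depending on $d,\beta,\chi,D$;*

*(b) $G$ is arbitrary, $\max_i\sum_jJ_{ij}\le\alpha<1$, and $\beta\le(1-\alpha)^6/100$.*

*There is a constant $C$, depending only on these parameters, such that with probability at least $1-1/p$,*
$$\|\widehat J-J\|_\infty\le C\,\frac{\log p}{\sqrt n}\qquad\text{if } n\ge C\log^2p, \tag{4}$$
$$\|\widehat J-J\|_\infty\le C\sqrt{\frac{\log p}{n}}\qquad\text{if } n\ge (C\log p)^C. \tag{5}$$

**Comments:** The rate (5) is optimal, since locating a single edge of strength $\kappa$ already takes order $\kappa^{-2}\log p$ samples [11]. If all non-zero couplings are at least $\kappa$, thresholding $\widehat J$ at $\kappa/2$ recovers $G$ from $O(\kappa^{-2}\log p)+\operatorname{polylog}(p)$ samples. Appendix C shows that (a) and (b) each imply stability, which reduces Theorem 3.3 to the next result.

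**Theorem 3.4.** *The bounds (4) and (5) hold for every $K$-stable model satisfying Assumption 2.1, with $C=C(d,\beta,\chi,K)$.*

The bound on the susceptibility cannot be dropped.

**Theorem 3.5.** *Let $d\ge3$ and $(d-1)\tanh\beta>1$. Let $J$ have coupling $\beta$ on the edges of a complete $(d-1)$-ary tree with $p$ vertices. There are $\eta,c,C>0$, depending only on $d$ and $\beta$, such that for $C\log p\le n\le cp^{c}$,*
$$\mathbb P\big(\|\widehat J-J\|_\infty>\eta\big)\ge1-1/p .$$

**The role of the sign constraint:** Correlations of a ferromagnet are non-negative, so (2) gives $\widehat\Gamma\ge S^+=(|S|+S)/2$. The matrix $S$ is positive semidefinite, with unit diagonal and rank at most $n$. Hence every vertex set $U$ satisfies
$$\sum_{i,j\in U}\widehat\Gamma_{ij}\ \ge\ \frac12\sum_{i,j\in U}S_{ij}^2\ \ge\ \frac{|U|^2}{2n}. \tag{6}$$
The fitted model therefore has susceptibility at least $p/(2n)$, even when the true spins are independent. Its spurious edges act on the true graph like a weak external field. Theorem 3.3 shows that this field is harmless at high temperature, and Theorem 3.5 shows that a supercritical tree amplifies it.

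### 3.3 Connection to Existing Research

Let $\beta_c(d)=\operatorname{artanh}(1/(d-1))$ be the uniqueness threshold of the $d$-regular tree, for $d\ge3$.

**Corollary 3.6.** *The bounds (4) and (5) hold for couplings at most $\beta$ on the following graphs.*

1. *For $\beta<\beta_c(d)$: graphs of maximum degree $d$ and girth above a constant $R(d,\beta)$, including forests, and asymptotically almost all $d$-regular graphs.*
2. *For $\beta$ below the critical coupling of $\mathbb Z^k$: all finite subgraphs of $\mathbb Z^k$.*
3. *For $\beta\le(1-\zeta)/d$, where $\zeta\in(0,1)$ and $d\ge100\zeta^{-6}$: all graphs of maximum degree $d$.*

In item 1, the self-avoiding walk bound [14] gives $\chi\le1+d\theta/(1-(d-1)\theta)$ with $\theta=\tanh\beta$. A graph of girth above $R$ has no 2-connected subgraph with at most $R$ vertices. In a random regular graph, all such subgraphs are cycles with probability tending to one [15]. In item 2, the susceptibility is bounded by [16] and we take $D=2k$. Item 3 is case (b), where $\chi\le1/(1-\alpha)$ holds automatically (Appendix C.2).

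By Theorem 3.5, the range in item 1 is sharp. The range in item 3 is asymptotically sharp because $d\beta_c(d)\to1$. Thus the link between learning and phase transitions suggested in [13] is exact for the estimator (1) on graphs of large girth.

## 4 Conclusions and Discussions

On the classes above, the sign constraint alone makes the Ising likelihood rate-optimal in high dimensions, and beyond the uniqueness threshold it does not. Several cases remain open. We do not treat external fields or the critical value $\beta=\beta_c(d)$, and our guarantees start at order $\log^2p$ samples rather than $\log p$. We do not know whether Assumption 2.1 implies stability on every graph. Theorem 3.5 concerns the couplings and does not exclude that some threshold recovers the tree itself.

## References

[1] S. Lauritzen, C. Uhler, P. Zwiernik. Total positivity in exponential families with application to binary variables. *Ann. Statist.*, 2021.

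[2] M. Slawski, M. Hein. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra Appl.*, 2015.

[3] S. Lauritzen, C. Uhler, P. Zwiernik. Maximum likelihood estimation in Gaussian models under total positivity. *Ann. Statist.*, 2019.

[4] J. Soloff, A. Guntuboyina, M. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.

[5] Y. Wang, U. Roy, C. Uhler. Learning high-dimensional Gaussian graphical models under total positivity without adjustment of tuning parameters. *AISTATS*, 2020.

[6] X. Wang, J. Ying, D. Palomar. Learning large-scale MTP₂ Gaussian graphical models via bridge-block decomposition. *NeurIPS*, 2023.

[7] P. Ravikumar, M. Wainwright, J. Lafferty. High-dimensional Ising model selection using ℓ₁-regularized logistic regression. *Ann. Statist.*, 2010.

[8] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

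[9] M. Vuffray, S. Misra, A. Lokhov, M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NIPS*, 2016.

[10] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[11] N. Santhanam, M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 2012.

[12] M. Kolar, E. Xing. Improved estimation of high-dimensional Ising models. arXiv:0811.1239.

[13] J. Bento, A. Montanari. Which graphical models are difficult to learn? *NIPS*, 2009.

[14] M. Fisher. Critical temperatures of anisotropic Ising lattices II. *Phys. Rev.*, 1967.

[15] N. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.

[16] M. Aizenman, D. Barsky, R. Fernández. The phase transition in a general class of Ising-type models is sharp. *J. Stat. Phys.*, 1987.

[17] S. Friedli, Y. Velenik. *Statistical Mechanics of Lattice Systems*. Cambridge, 2017.

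[18] C. Newman. Gaussian correlation inequalities for ferromagnets. *Z. Wahrsch. Verw. Gebiete*, 1975.

[19] M. Aizenman. Geometric analysis of φ⁴ fields and Ising models. *Comm. Math. Phys.*, 1982.

[20] M. Talagrand. A new look at independence. *Ann. Probab.*, 1996.

[21] E. Lieb. A refinement of Simon's correlation inequality. *Comm. Math. Phys.*, 1980.

[22] M. Aizenman, H. Duminil-Copin, V. Sidoravicius. Random currents and continuity of Ising model's spontaneous magnetization. *Comm. Math. Phys.*, 2015.

[23] M. Slawski, M. Hein. Non-negative least squares for high-dimensional linear models. *Electron. J. Stat.*, 2013.

[24] J. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.

# Appendix

Appendix A collects properties of ferromagnets. Appendices B, C and D prove Theorems 3.4, 3.3 and 3.5, respectively.

## A Important Properties

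We use four known results. The first three hold for every ferromagnet.

**(F1) Griffiths and FKG inequalities [17].** We have $\mathbb Ex_A\ge0$ and $\operatorname{Cov}(x_A,x_B)\ge0$, so $\mathbb Ex_A$ is non-decreasing in the couplings. Non-decreasing functions of $x$ are non-negatively correlated. The conditional mean of a spin is non-decreasing in the conditioned spins.

**(F2) Gaussian inequality [18].** For any indices, not necessarily distinct,
$$\mathbb E\Big[x_z\prod_sx_{a_s}\Big]\le\sum_s\Gamma_{za_s}\,\mathbb E\prod_{t\ne s}x_{a_t}.$$
In particular $F_{ij,kl}\le\Gamma_{ik}\Gamma_{jl}+\Gamma_{il}\Gamma_{jk}$, so $|FW|\le\Gamma|W|\Gamma$ off the diagonal. For $\mu\ge0$ and $v=\mu^\top\Gamma\mu$, the even moments of $\mu^\top x$ are at most those of $N(0,v)$. Hence $\mathbb Ee^{s\mu^\top x}\le e^{s^2v/2}$ and $\mathbb Ee^{(\mu^\top x)^2/(4v)}\le\sqrt2$.

**(F3) Tree diagram bound [19].**
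$$\Gamma_{ik}\Gamma_{jl}+\Gamma_{il}\Gamma_{jk}-F_{ij,kl}\le2\sum_z\Gamma_{iz}\Gamma_{jz}\Gamma_{kz}\Gamma_{lz}.$$

**(F4) Convex concentration [20].** A convex $L$-Lipschitz function of independent variables in $[-2,2]$ deviates from its mean by more than $s$ with probability at most $Ce^{-cs^2/L^2}$.

Under Assumption 2.1, each spin takes each value with probability at least $c$, conditionally on any set of other spins. In particular $\Gamma_{ij}\le1-c$ for $i\ne j$.

The next lemma is a form of the Simon–Lieb inequality [21]. We include the standard random-current proof.

**Lemma A.1.** *If $J\ge J'\ge0$, then $\Gamma(J)\le\Gamma(J')+\Gamma(J')(J-J')\Gamma(J)$.*

*Proof.* Represent $J$ by old edges with couplings $J'$ and parallel new edges with couplings $J-J'$. A current $\mathbf n$ assigns a non-negative integer to each edge. Its weight is $w(\mathbf n)=\prod_e(\text{coupling of }e)^{\mathbf n_e}/\mathbf n_e!$, and $\partial\mathbf n$ is its set of vertices of odd degree. Let $\mathbf n$ range over currents on all edges, and $\mathbf n'$ over currents on old edges. Write $i\leftrightarrow k$ if $i$ and $k$ are joined by old edges on which $\mathbf n+\mathbf n'>0$. The switching lemma [22, Lemma 2.2] gives
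$$\sum_{\partial\mathbf n=A\triangle\{i\}\triangle\{k\},\ \partial\mathbf n'=\emptyset}w(\mathbf n)w(\mathbf n')\,\mathbf 1[i\leftrightarrow k]=\mathcal Z\,\Gamma(J')_{ik}\,\mathbb E_Jx_A,$$
where $\mathcal Z$ is the total weight of pairs with $\partial\mathbf n=\partial\mathbf n'=\emptyset$.

For $i\ne j$, it follows that $\mathcal Z(\Gamma(J)-\Gamma(J'))_{ij}$ is the weight of pairs with $\partial\mathbf n=\{i,j\}$, $\partial\mathbf n'=\emptyset$ and $i\not\leftrightarrow j$. By parity, each such pair has a new edge $kl$ with odd current and $i\leftrightarrow k$. Summing over odd currents on $kl$ gives $\tanh(J_{kl}-J'_{kl})$ times the sum over even ones, and this change of parity toggles $k,l$ in $\partial\mathbf n$. By the display, the ordered pair $(k,l)$ contributes at most $\mathcal Z\,\Gamma(J')_{ik}(J-J')_{kl}\Gamma(J)_{lj}$. ∎

**Lemma A.2.** *Under Assumption 2.1, $\tau(s):=\max_i\sum_{j:\operatorname{dist}(i,j)\ge s}\Gamma_{ij}\le Ce^{-cs}$.*

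*Proof.* Let $s_0=\lceil2\chi d\beta\rceil$ and fix $i$. Some radius $q<s_0$ has $\sum_{k:\operatorname{dist}(i,k)=q}\Gamma_{ik}\le\chi/s_0$. Apply Lemma A.1 with $J'$ the restriction of $J$ to the ball of radius $q$ around $i$. For $s\ge s_0$ this gives $\tau(s)\le(\chi/s_0)\,d\beta\,\tau(s-s_0)\le\tau(s-s_0)/2$. ∎

**Lemma A.3.** *Under Assumption 2.1, $y^\top Fy\ge c_0\|y\|_2^2$ for all $y$, with $c_0=c_0(d,\beta)>0$.*

*Proof.* For $e=ab$, let $\psi_e=x_ax_b/(4P_J(x_a,x_b\mid\text{other spins}))$. Then $|\psi_e|\le C$ and $\mathbb E\psi_ex_e=1$. Moreover $\mathbb E\psi_eg=0$ unless $g$ depends on both $x_a$ and $x_b$. Since $\psi_f$ depends only on $f$ and its neighbors, the Gram matrix of the $\psi_e$ has at most $(2d+2)^2$ non-zero entries per row. Therefore
$$\|y\|_2^2=\operatorname{Cov}\Big(\sum_ey_e\psi_e,\sum_fy_fx_f\Big)\le C\|y\|_2\,(y^\top Fy)^{1/2}.\qquad∎$$

## B Proof of Theorem 3.4

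Put $\Xi=S-\Gamma$, $\varepsilon=4\sqrt{\log p/n}$ and $r=\log p/\sqrt n$. Note that $\varepsilon\le Cr$.

### B.1 A Property of the Data

The second bound below is a weak form of the self-regularizing property of [23]. Its proof ends with Maurey's sampling argument.

**Lemma B.1.** *If $n\ge C\log^2p$, then with probability at least $1-p^{-5}$,*
$$\|\Xi\|_\infty\le\varepsilon\qquad\text{and}\qquad\mu^\top S^+\mu\ge c\|\mu\|_1^2/\sqrt n\quad\text{for all }\mu\ge0 .$$

*Proof.* By Hoeffding's inequality, the first bound fails with probability at most $p^{-6}$.

Let $m=\lceil C_0\log p\rceil$. For a unit vector $v$, applying (F2) to $v^+$ and $v^-$ and using Cauchy–Schwarz gives $\mathbb Ee^{sv^\top x}\le e^{\chi s^2}$. Hence $\mathbb P(\|Xv\|_2^2>8\chi(n+s))\le e^{-s}$. Take a union bound over all $m$-sets $I$ and over $\frac12$-nets of size $5^m$. If $n\ge m\log(5p)+7\log p$, then outside probability $p^{-7}$ every column submatrix $X_I$ has $\|X_I\|_{\rm op}^2\le64\chi n$.

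Fix disjoint $m$-sets $I,I'$. Reveal $X_I$, and then the columns $X_k$, $k\in I'$, one at a time. Given the past, $X_k$ has independent entries of variance at least $c$. Comparing second and fourth moments shows that $Y_k=\sum_{a\in I}|S_{ak}|$ has conditional mean at least $2c_1m/\sqrt n$.

Under the norm bound, $Y_k$ is a convex, $8\sqrt{\chi m/n}$-Lipschitz function of $X_k$. By (F4), it falls below $c_1m/\sqrt n$ with conditional probability at most $Ce^{-cm}$. For large $C_0$, this happens for half of the $k\in I'$ with probability at most $2^m(Ce^{-cm})^{m/2}\le p^{-2m-7}$. Thus, outside total probability $2p^{-7}$, the sum of $|S_{ab}|$ over the pairs in any $2m$-set is at least $c_1m^2/(2\sqrt n)$.

A sequence $k_1,\dots,k_{4m}$ of vertices contains either $2m$ distinct vertices or $2m$ equal pairs. Since $m\le C\sqrt n$, in both cases the average of $|S_{k_ak_b}|$ over $a<b$ is at least $c/\sqrt n$. Drawing the $k_a$ independently from $\mu/\|\mu\|_1$ gives $\mu^\top|S|\mu\ge c\|\mu\|_1^2/\sqrt n$. Finally $\mu^\top S^+\mu\ge\frac12\mu^\top|S|\mu$, because $S$ is positive semidefinite. ∎

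### B.2 Spurious Fields and Linearization

We work on the event of Lemma B.1. For $t\in[0,1]$, let $\widehat J$ solve (1) with $\Gamma+t\Xi$ in place of $S$. Since $\Gamma_e\le1-c$ and $\varepsilon$ is small, this solution exists and is continuous in $t$. It equals $J$ at $t=0$. Define
$$W=\widehat J-J,\qquad\delta=\|W\|_\infty,\qquad V_i=(W_i^+)^\top\widehat\Gamma\,W_i^+,\qquad V=\max_iV_i .$$
Thus $V_i$ is the fitted variance of the field that the excess couplings exert on spin $i$.

**Lemma B.2.** *If $V\le1$, then $V_i\le C\,(t\,\Xi_i^\top W_i^+)^++C\delta^2$ for all $i$.*

*Proof.* Put $\mu=W_i^+$, $g=\mu^\top x$ and $J^\wedge=J-W^-=\widehat J-W^+$. For $s\in[0,1]$ let $P_s\propto P_{\widehat J}\,e^{-(1-s)x_ig}$. This is a ferromagnet with couplings at least $J^\wedge$.

By Lemma A.1, $0\le\Gamma-\Gamma(J^\wedge)\le\Gamma W^-\Gamma$. The right side has row sums at most $\chi^2d\delta$, because $W^-$ is supported on $G$. If $\mu_k>0$, then $\widehat\Gamma_{ik}=\Gamma_{ik}+t\Xi_{ik}$ by (2). Hence
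$$\int_0^1\operatorname{Var}_s(x_ig)\,ds=\mathbb E_1[x_ig]-\mathbb E_0[x_ig]\le\sum_k\mu_k\big(\widehat\Gamma-\Gamma(J^\wedge)\big)_{ik}\le t\,\Xi_i^\top\mu+\chi^2d\delta^2 .$$

It remains to show that $\operatorname{Var}_s(x_ig)\ge cV_i$, and we may assume $V_i>0$. Let $h=(J^\wedge x)_i$, so $|h|\le d\beta$. Conditioning on all spins but $x_i$ gives $\operatorname{Var}_s(x_ig)\ge\mathbb E_s[g^2\operatorname{sech}^2(h+sg)]$. The law of those spins under $P_s$ has density proportional to $\cosh(h+sg)/\cosh(h+g)$ relative to their law under $P_1$. This ratio lies in $[e^{-|g|},e^{|g|}]$, and $\mathbb E_1e^{|g|}\le2\sqrt e$ by (F2). By Jensen's inequality and (F2),
$$\operatorname{Var}_s(x_ig)\ge c\,\mathbb E_1\big[g^2e^{-3|g|}\big]\ge cV_i\exp\big(-3\,\mathbb E_1|g|^3/V_i\big)\ge cV_i .\qquad∎$$

**Lemma B.3.** *For every $\eta>0$ there is $C_\eta$ such that, for all pairs $e$,*
$$\big|(\widehat\Gamma-\Gamma-FW)_e\big|\le\eta\delta+C_\eta(V+\delta^2).$$

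*Proof.* Let $e=ij$, and let $\Lambda$ be the set of vertices within distance $\rho$ of $e$, so $|\Lambda|\le2d^{\rho+1}$. We may assume $\chi|\Lambda|\delta\le1/2$, since otherwise the trivial bound $1+\chi^2\delta$ is at most $C_\rho\delta^2$. Split $W=A+B$, where $A$ is the restriction of $W$ to pairs inside $\Lambda$. Let $\Gamma^1=\Gamma(J+A)$.

Along the segment from $J$ to $J+A$, the second derivative of $\Gamma_e$ is a third cumulant, bounded in absolute value by $8(\sum_f|A_f|)^2$. Taylor's theorem and (F2) give
$$|(\Gamma^1-\Gamma-FA)_e|\le C_\rho\delta^2,\qquad|(FB)_e|\le(\Gamma|B|\Gamma)_{ij}\le2\chi\tau(\rho)\delta .$$

Next, $\Gamma^1\le\Gamma(J+A^+)\le\Gamma+\Gamma A^+\Gamma(J+A^+)$. Hence $\Gamma^1$ has row sums at most $2\chi$. Its rows $i$ and $j$ each have mass at most $\tau(\rho)+2\chi^2|\Lambda|\delta$ outside $\Lambda$.

Let $\Gamma^0\le\Gamma^1$ be the correlation matrix of $J+A-B^-=\widehat J-B^+$. Lemma A.1 and its transpose give
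$$0\le\Gamma^1-\Gamma^0\le\Gamma^1B^-\Gamma^1,\qquad 0\le\widehat\Gamma-\Gamma^0\le\Gamma^0B^+\Gamma^0+\Gamma^0B^+\widehat\Gamma B^+\Gamma^0 .$$
The entries of $B^+\widehat\Gamma B^+\le W^+\widehat\Gamma W^+$ are at most $V$ by Cauchy–Schwarz. Therefore
$$|(\widehat\Gamma-\Gamma^1)_e|\le4\chi\delta\big(\tau(\rho)+2\chi^2|\Lambda|\delta\big)+4\chi^2V .$$
Add the three estimates, and use Lemma A.2 to choose $\rho$ with $6\chi\tau(\rho)\le\eta$. ∎

### B.3 Proof of (4)

By (2), $(\widehat\Gamma-\Gamma)_e\ge-\varepsilon$ for all $e$, and $(\widehat\Gamma-\Gamma)_e\le\varepsilon$ when $W_e>0$. Also $W\ge0$ on non-edges. Stability and Lemma B.3 with $\eta=1/(2K)$ give
$$\delta\le C(\varepsilon+V+\delta^2). \tag{7}$$
Since $\widehat\Gamma\ge0$ and $\widehat\Gamma\ge(1-t)\Gamma+tS$, we have $\widehat\Gamma\ge tS^+$. Lemma B.1 yields
$$t\varepsilon\|\mu\|_1\le C\big(r\,\mu^\top\widehat\Gamma\mu\big)^{1/2}\qquad\text{for all }\mu\ge0. \tag{8}$$
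If $V\le1$, Lemma B.2 and (8) give $V\le C\sqrt{rV}+C\delta^2$, and so $V\le C(r+\delta^2)$.

Let $y(t)=\delta+V$. We have shown that $y\le1$ implies $y\le C_1(r+y^2)$, for some $C_1\ge1$. If $r<1/(4C_1^2)$, then $y$ never equals $1/(2C_1)$. Since $y$ is continuous and $y(0)=0$, it stays below that value. Hence at $t=1$,
$$\delta+V\le2C_1r. \tag{9}$$
This proves (4), with failure probability at most $p^{-5}$. ∎

### B.4 Proof of (5)

Take $t=1$ and $n\ge(C\log p)^C$, so that $\delta^2\le Cr^2\le C\varepsilon$. Define
$$\mathcal K=\{\mu\ge0:\mu^\top\widehat\Gamma\mu\le1\},\qquad b_i=\max_{\mu\in\mathcal K}\Xi_i^\top\mu,\qquad w=\mathbb E_\sigma\max_{\mu\in\mathcal K}\sigma^\top X\mu/n,$$
where $\sigma$ is uniform on $\{-1,1\}^n$. The set $\mathcal K$ lies in the Euclidean unit ball and is closed under setting coordinates to zero.

Lemma B.2 gives $V_i\le Cb_i\sqrt{V_i}+C\delta^2$. By (7), it therefore suffices to prove $\max_ib_i\le C\sqrt\varepsilon$. We first bound the average of the $b_i$, and then show that they are all comparable.

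**Step 1: the average.** The all-plus configuration gives $\sum_e\widehat J_e\le\log Z(\widehat J)$. On the other hand, $\log Z(\widehat J)$ equals $\langle\widehat J,\widehat\Gamma\rangle$ plus an entropy of at most $p\log2$, and $\sum_k\widehat J_{ik}\widehat\Gamma_{ik}\le d\beta+\sqrt{V_i}$. Thus $\sum_e\widehat J_e\le Cp$, and Lemma B.2 gives $\sum_iV_i\le C\varepsilon p$.

By (2) and Lemma A.1, $\Xi\le\widehat\Gamma-\Gamma(J^\wedge)\le\Gamma W^+\widehat\Gamma$. Cauchy–Schwarz then gives $b_i\le\sum_k\Gamma_{ik}\sqrt{V_k}$. Hence
$$\frac1p\sum_ib_i\le C\sqrt\varepsilon. \tag{10}$$

**Step 2: isolating fresh randomness.** Fix $i$. Let $U$ be the ball of radius $\rho$ around $i$, and let $\phi$ be the conditional mean of $x_i$ given the spins outside $U$. By (F1) and symmetry, $|\phi|$ is largest when all those spins equal $1$. Merging them into one vertex and applying Lemma A.1 gives $|\phi|\le d\beta\,\tau(\rho)$. By Lemma A.2, we can choose $\rho$ so that
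$$|\phi|\le1/(2+\log p),\qquad|U|\le(C\log p)^C .$$
The condition on $n$ makes $|U|r$ smaller than any prescribed constant.

Let $\zeta\in\mathbb R^n$ list the values of $x_i-\phi$ over the samples, and put
$$\Phi(g)=\max\{g^\top X\mu/n:\ \mu\in\mathcal K,\ \mu=0\text{ on }U\}.$$
For $l\notin U$, the difference $\Xi_{il}-\zeta^\top X_l/n$ is the centered sample mean of $\phi x_l$. By Hoeffding's inequality, its absolute value is at most $\varepsilon/(2+\log p)$ for all $i,l$, outside probability $2p^{-6}$. By (8), these differences contribute at most $C\sqrt r/(2+\log p)\le C\sqrt\varepsilon$ to $\Xi_i^\top\mu$ for $\mu\in\mathcal K$. The coordinates in $U$ contribute at most $\varepsilon\sqrt{|U|}$ to $b_i$ and at most $\sqrt{|U|/n}$ to $w$. Therefore
$$|b_i-\Phi(\zeta)|\le C\sqrt\varepsilon,\qquad|w-\mathbb E_\sigma\Phi(\sigma)|\le C\sqrt\varepsilon. \tag{11}$$

**Step 3: resampling.** Form $X'$ by redrawing, in each sample, the spins in $U$ from their conditional law. Primes denote the objects computed from $X'$, with $\mathcal K'=\{0\}$ if the estimator does not exist. Since $X'$ has the law of $X$, the conclusions of Lemma B.1, (8) and (9) hold for it outside probability $p^{-5}$.

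By (8) and (9), every row of $W$ and $W'$ has $\ell_1$ norm at most $Cr/\varepsilon$. The matrix $S-S'$ is bounded by $2\varepsilon$ and vanishes on pairs that miss $U$. By (2), the sum of the two Kullback–Leibler divergences between the fitted models is
$$\langle\widehat J-\widehat J',\widehat\Gamma-\widehat\Gamma'\rangle\le\langle W-W',S-S'\rangle\le C|U|r\le1 .$$
Apply the inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ to the two fitted models, with $f=(\mu^\top x)^2/(4\mathbb E_Q(\mu^\top x)^2)$ and $\mu\ge0$. By (F2), the two fitted variances of $\mu^\top x$ agree within a factor of $6$. Hence $\Phi/3\le\Phi'\le3\Phi$.

Given $X'$, the function $\Phi'$ is fixed and convex. It is $n^{-1/2}$-Lipschitz, because $\mu^\top S'\mu\le\mu^\top\widehat\Gamma'\mu$ for $\mu\ge0$. The entries of $\zeta$ are conditionally independent and centered. Each takes one value in $[\frac12,2]$ and one in $[-2,-\frac12]$, so it lies between $\sigma_1/2$ and $2\sigma_1$ in the convex order. By (F4), outside probability $p^{-6}$,
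$$\tfrac12\mathbb E_\sigma\Phi'(\sigma)-C\varepsilon\le\Phi'(\zeta)\le2\,\mathbb E_\sigma\Phi'(\sigma)+C\varepsilon .$$

Combine this with (11) and take a union bound over $i$. With probability at least $1-1/p$,
$$cw-C\sqrt\varepsilon\le b_i\le Cw+C\sqrt\varepsilon\qquad\text{for all }i .$$
The lower bound and (10) give $w\le C\sqrt\varepsilon$. The upper bound then gives $\max_ib_i\le C\sqrt\varepsilon$. ∎

## C Proof of Theorem 3.3

By Theorem 3.4, it suffices to prove stability. Let $W$ and $\gamma$ be as in Definition 3.2, and let $\delta=\|W\|_\infty$.

### C.1 Tame Graphs

Choose a pair $e_0$ with $|W_{e_0}|=\delta$, and let $\Lambda_s$ be the set of vertices within distance $s$ of $e_0$. Below, $o(1)$ tends to zero as $\rho\to\infty$, at a rate depending only on $d,\beta,\chi,D$. The constants $C$ do not depend on $\rho$.

**Step 1: truncation.** For $L>4\rho+1$, let $J^\circ,W^\circ$ be the restrictions of $J,W$ to pairs inside $\Lambda_L$, and let $F^\circ$ be the Fisher information of $J^\circ$.

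Let $A\subset\Lambda_{4\rho}$ have at most four vertices, and let $kl$ be a deleted edge with $k\notin\Lambda_L$. By (F1) and (F2), $\operatorname{Cov}(x_A,x_kx_l)\le\sum_{a\in A}\Gamma_{ka}$ in every model between $J^\circ$ and $J$. So truncation changes $\mathbb Ex_A$ by at most $4d\beta\,\tau(L-4\rho)$. Using Lemma A.2, choose $L=L(\rho)$ such that $|\Lambda_{4\rho}|^2\tau(L-4\rho)\le1/\rho$.

For $e$ inside $\Lambda_{3\rho}$, the pairs not inside $\Lambda_{4\rho}$ contribute at most $2\chi\tau(\rho)\delta$ to each of $(FW)_e$ and $(F^\circ W^\circ)_e$. Hence these two numbers differ by $o(1)\delta$.

Replace $(J,W,\gamma)$ by $(J^\circ,W^\circ,\gamma+o(1)\delta)$ and set $u=FW$. Assumption 2.1 still holds, $W$ is non-negative on non-edges, and (3) holds for pairs inside $\Lambda_{3\rho}$. If $R\ge2d^{L+1}$, every block of the truncated graph satisfies the growth bound. Call a pair *internal* if it lies in one block, and *external* otherwise.

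**Step 2: external pairs.** We claim that every external pair $e=ab$ inside $\Lambda_{2\rho}$ satisfies
$$0\le W_e\le C\gamma+o(1)\delta. \tag{12}$$
Such a pair is a non-edge, so we may assume $W_e>0$.

Suppose first that $a,b$ lie in one component. Then a cut vertex $k$ separates them. Consider the function of the couplings
$$\Delta=\Gamma_{ab}-\Gamma_{ak}\Gamma_{kb}.$$
It is non-negative on all ferromagnets by (F1), and it vanishes on those supported on the truncated graph. Hence, at $J$, we have $\partial_f\Delta=0$ for edges $f$ and $\partial_f\Delta\ge0$ for non-edges. Direct differentiation gives $\partial_e\Delta=(1-\Gamma_{ak}^2)(1-\Gamma_{kb}^2)\ge c$. Therefore
$$cW_e\le\sum_fW_f\,\partial_f\Delta=u_{ab}-\Gamma_{ak}u_{kb}-\Gamma_{kb}u_{ak}.$$
If $k\in\Lambda_{3\rho}$, the right side is at most $3\gamma$ by (3). Otherwise it is at most $\gamma+2\tau(\rho)\chi^2\delta$.

If $a,b$ lie in different components, the same argument applies with $\Delta=\Gamma_{ab}$. This proves (12).

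**Step 3: internal pairs.** If $e_0$ is external, (12) already gives $\delta\le C\gamma+o(1)\delta$. Otherwise let $H$ be its block, and let $F_H,W_H$ be the restrictions to pairs in $H$.

The configurations of the blocks, each taken up to a global sign, can be chosen freely, and the Ising weight factorizes over them. They are therefore independent. So $F_{e,f}=0$ for internal pairs $e,f$ in different blocks.

For a pair $e$ of $H$ inside $\Lambda_\rho$, the difference $u_e-(F_HW_H)_e$ thus comes from external pairs only. By (12), (F2) and Lemma A.2, it lies between $0$ and $C\gamma+o(1)\delta$. Using (3) according to the sign of $W_e$ gives
$$W_e(F_HW_H)_e\le C\gamma\delta+o(1)\delta^2. \tag{13}$$
For all other pairs of $H$, the left side is at most $\chi^2\delta^2$.

We sum these bounds with Combes–Thomas weights [24]. For $e=ab$ in $H$, put
$$\varphi_e=\exp\big(-\lambda[\operatorname{dist}(a,e_0)+\operatorname{dist}(b,e_0)]\big),\qquad y_e=\varphi_eW_e .$$
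Distances within $H$ agree with those in the truncated graph. By symmetry of $F$,
$$\sum_e\varphi_e^2W_e(F_HW_H)_e=\sum_{e,f}y_ey_fF_{e,f}\cosh\big(\log(\varphi_e/\varphi_f)\big).$$
By (F2), the row $e=ab$ of the non-negative symmetric matrix $F_{e,f}[\cosh(\log(\varphi_e/\varphi_f))-1]$ has sum at most
$$\sum_{k,l\in H}\Gamma_{ak}\Gamma_{bl}\big(e^{\lambda[\operatorname{dist}(a,k)+\operatorname{dist}(b,l)]}-1\big).$$
By Lemma A.2, this is at most $c_0/2$ for a small constant $\lambda$. Lemma A.3 then bounds the weighted sum from below by $c_0\|y\|_2^2/2\ge c_0\delta^2/2$.

Polynomial growth gives $\sum_e\varphi_e^2\le C$, and the pairs not inside $\Lambda_\rho$ contribute $o(1)$ to this sum. With (13), we obtain $c_0\delta^2/2\le C\gamma\delta+o(1)\delta^2$.

In both cases $\delta\le C\gamma+o(1)\delta$, and this also holds with the original $\gamma$. Fixing a large $\rho$, and hence $L$ and $R$, proves stability. ∎

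### C.2 Weak Couplings

Put $m=1/(1-\alpha)$ and $\Theta=I-J$. Lemma A.1 with $J'=0$ gives $\Gamma\le I+J\Gamma$. Hence the row sums of $\Gamma$ are at most $m$. For $i\ne j$, it also follows that $\Gamma_{ij}\le\beta m$ and $(\Gamma^2)_{ij}\le2\beta m^2$.

**Step 1: $\Theta$ nearly inverts $\Gamma$.** Let $N=I-\Theta\Gamma\ge0$ and $h=(Jx)_i$. Then $N_{ii}=(J\Gamma)_{ii}\le\beta m$ and $\mathbb Eh^2\le\beta m$. The function $h^3/3-h+\tanh h$ is non-decreasing. For $j\ne i$, (F1) and (F2) therefore give
$$N_{ij}=\mathbb E[(h-\tanh h)x_j]\le\tfrac13\mathbb E[h^3x_j]\le\mathbb E[h^2]\,\mathbb E[hx_j].$$
So the row sums of $N$ are at most $2\beta m^2\le1$.

**Step 2: a matrix form of (3).** Let $\widetilde W$ agree with $W$ off the diagonal, with $\widetilde W_{ii}=-(\Gamma W\Gamma)_{ii}$. Then $\|\widetilde W\|_\infty\le m^2\delta$. Put $U=\Gamma\widetilde W\Gamma$ and $\gamma'=\gamma+6\beta m^4\delta$.

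For $i\ne j$, (F2) and (F3) give $|(FW-\Gamma W\Gamma)_{ij}|\le m^2\delta\,(\Gamma^2)_{ij}$. The diagonal of $\widetilde W$ contributes at most the same amount to $U_{ij}$. Also $|U_{ii}|\le m^2\delta\sum_{z\ne i}\Gamma_{iz}^2\le\beta m^4\delta$. Hence (3) implies
$$U_{ij}\ge-\gamma'\ \text{ for all }i,j,\qquad U_{ij}\le\gamma'\ \text{ if }i=j\text{ or }W_{ij}>0. \tag{14}$$
Since $\Theta U\Theta=(I-N)\widetilde W(I-N)^\top$, Step 1 gives
$$\|\Theta U\Theta-\widetilde W\|_\infty\le\gamma'. \tag{15}$$

**Step 3: a maximum principle.** Let $Y=\Theta U$ and $M=\max(0,\max_{i,j}Y_{ij})$. If $i=j$ or $W_{ij}>0$, then (14) gives $Y_{ij}\le2\gamma'$. Otherwise (15) gives $(Y\Theta)_{ij}\le\gamma'$, and so $Y_{ij}\le\alpha M+\gamma'$. Thus $M\le2m\gamma'$.

The matrix $\Theta^{-1}$ is non-negative with row sums at most $m$, so $U=\Theta^{-1}Y\le2m^2\gamma'$. With (14), this gives $\|U\|_\infty\le2m^2\gamma'$. By (15),
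$$\delta\le4\|U\|_\infty+\gamma'\le9m^2\gamma+54\beta m^6\delta .$$
Since $\beta m^6\le1/100$, the model is $20m^2$-stable. ∎

## D Proof of Theorem 3.5

Let $b=d-1$ and $\theta=\tanh\beta$, and let $T$ be the height of the tree. Fix a small $\eta<\beta/2$. Every tree edge has $\Gamma_e=\theta$. For $n\ge C\log p$, Hoeffding's inequality shows that with probability at least $1-1/p$ the estimator exists and $S_e\le\theta+\eta$ on all tree edges. On this event, suppose that $\|\widehat J-J\|_\infty\le\eta$. We show that $n$ must be polynomial in $p$.

**Step 1: removing a star.** Let $i$ be neither the root nor a leaf. Let $\mathcal N$ be its $d$ neighbors in the tree, and put $U=\mathcal N\cup\{i\}$. For $a\in\mathcal N$, let $\theta_a=\tanh\widehat J_{ia}$, so $|\theta_a-\theta|\le\eta$. Let $P'$, with correlations $\Gamma'$, be the fitted model with these $d$ edges removed.

If only the edge $ia$ is removed, let $\omega_a$ be the resulting correlation of $x_i$ and $x_a$. Since $\widehat J_{ia}>0$, (2) gives
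$$\frac{\theta_a+\omega_a}{1+\theta_a\omega_a}=\widehat\Gamma_{ia}=S_{ia}\le\theta+\eta .$$
Hence $\omega_a\le C\eta$. By (F1), $\omega_a\ge\Gamma'_{ia}$, and $\omega_a\ge\theta_{a'}\Gamma'_{a'a}$ for $a'\in\mathcal N\setminus\{a\}$. So $\Gamma'_{vw}\le C\eta$ for all distinct $v,w\in U$.

**Step 2: a local inequality.** Fix any vertex $z$. For $v\in U$,
$$Z'\,\widehat\Gamma_{vz}=\mathbb E'\Big[x_zx_v\prod_{a\in\mathcal N}(1+\theta_ax_ix_a)\Big],$$
where $Z'>0$ does not depend on $v$. Expanding the product gives terms $\mathbb E'[x_zx_B]$ with $B\subset U$ of odd size.

The term $B=\{w\}$ arises exactly from the path between $v$ and $w$ in the star. For $|B|\ge3$, two applications of (F2) and Step 1 give $0\le\mathbb E'[x_zx_B]\le C\eta\sum_{w\in U}\Gamma'_{wz}$. Consequently,
$$Z'\,\widehat\Gamma_{vz}=(1+O(\eta))\sum_{w\in U}\theta^{\operatorname{dist}(v,w)}\,\Gamma'_{wz}.$$
Each function $g(v)=\theta^{\operatorname{dist}(v,w)}$ with $w\in U$ satisfies $(1+b\theta^2)g(i)\ge\theta\sum_{a\in\mathcal N}g(a)$. It follows that
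$$\widehat\Gamma_{iz}\ge\lambda\sum_{a\in\mathcal N}\widehat\Gamma_{az},\qquad\lambda=\frac{(1-C\eta)\,\theta}{1+b\theta^2}. \tag{16}$$
Since $(b+1)\theta-(1+b\theta^2)=(1-\theta)(b\theta-1)>0$, we can fix $\eta$ so small that $\lambda(b+1)>1$.

**Step 3: amplification.** Let $y_s>0$ be the average of $\widehat\Gamma_{iz}$ over vertices $i$ at height $s$ and leaves $z$. Applying (6) to the leaves gives $y_0\ge1/(2n)$. With $q_s=y_s/y_{s-1}$, averaging (16) gives
$$1\ge\lambda\,(b/q_s+q_{s+1}),\qquad1\le s\le T-1 .$$

The function $\xi\mapsto b/\xi+\xi$ decreases on $(0,\sqrt b]$, and $\lambda(b+1)>1$. So there are constants $q>1$ and $\kappa>0$ with $\lambda(b/\xi+\xi)\ge1+\kappa$ for all $\xi\in(0,q]$. Thus $q_s\le q$ implies $q_{s+1}\le q_s-\kappa/\lambda$.

Put $s_0=\lceil\lambda q/\kappa\rceil$. If $q_s\le q$ for some $s\le T-s_0$, iterating would give $q_{s+s_0}\le0$, which is impossible. Hence, when $T\ge s_0$,
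$$1\ge y_{T-s_0}\ge q^{T-s_0}/(2n).$$
The resulting bound $n\ge q^{T-s_0}/2$ is trivial when $T<s_0$. Since $p\le b^{T+1}$, we obtain $n>cp^c$ for a small constant $c$. This contradicts the assumed range of $n$. ∎
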